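\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib,times}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\io}{i^{\circ}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Reg}{Reg}

\title{Learning from Synthetic Data: Optimal Agnostic Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed model often labels part of the data on which its successor is trained. Amin, Bie, Kong, Syed and Vassilvitskii modeled this as a sequence of PAC learning rounds in which each label is silently replaced, with probability $\alpha$, by the previous model's prediction. Their guarantees, and the optimal ones obtained since, require some hypothesis in the class to be perfect.

We remove that assumption. For every class of VC dimension $d$ we give an algorithm whose expected excess error, in every round $t$ and on every distribution, is $O(\sqrt{L^*d/M_t}+d/M_t)$. Here $L^*$ is the best error in the class and $M_t$ is the expected number of natural labels so far. The algorithm knows neither $\alpha$ nor $L^*$. Up to a universal constant, the bound cannot be improved even by a learner who is told which labels are natural. When $\alpha$ is known we also obtain high-probability bounds that cover all later rounds and allow $\alpha$ to vary. We show that neither extension is possible when it is hidden.
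\end{abstract}

\section{Introduction}

Training data is increasingly written by the models that it will be used to improve, and its origin is rarely recorded. \citet{amin} proposed a learning-theoretic model of this loop. The learner starts with $n$ natural examples. Every later round brings $n$ more, each labeled by nature with probability $1-\alpha$ and by the latest classifier otherwise. They showed that repeated empirical risk minimization (ERM) can stall, while another algorithm has error $\tilde O(\sqrt{d/((1-\alpha)nt)})$ in every round $t$. Subsequent work found the optimal rate \citep{nowicki,wang}.

All of these results concern the realizable case, where a label that contradicts the deployed classifier reveals the true concept at that point. \citet{amin} left the agnostic case open. It raises three difficulties.

\begin{itemize}\itemsep=0in
\item {\bf Noise.} Natural labels can contradict even the best classifier, so a contradiction need not call for a correction.
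\item {\bf Ambiguity.} Suppose one label in six contradicts a prediction. If $\alpha=1/2$ the prediction should be kept, and if $\alpha=3/4$ it should be reversed. Further data collected under that prediction cannot separate the two cases.
\item {\bf Exploration.} Deploying another classifier can resolve the ambiguity, but that classifier labels a whole round, and its error counts against the learner.
\end{itemize}

We show that together these cost only a constant factor.

\subsection{Our Contributions}

\paragraph{Unknown contamination.} Let $M_t=n(1+(1-\alpha)t)$. Our main result (Theorem~\ref{thm:main}) is an algorithm, given only the class and $n$, that achieves
\[
\E[L(f_t)]\le L^*+C\left(\sqrt{\frac{L^*d}{M_t}}+\frac{d}{M_t}\right)
\]
for every distribution, every $\alpha\in[0,1]$ and every round $t$, with $C$ a universal constant. At $L^*=0$ this is the optimal realizable rate. For $L^*>0$ we know of no earlier guarantee in this model. Theorem~\ref{thm:lower} gives a matching lower bound.

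\paragraph{Known contamination.} If the contamination rates are disclosed, a much simpler algorithm has the same rate with high probability (Theorem~\ref{thm:known}). Its guarantee covers all later rounds at once, and the rates may change between rounds. In the realizable case both features are available without disclosure \citep{wang}. In the agnostic case neither is (Theorem~\ref{thm:hidden}).

\subsection{Related work}

\paragraph{Recursive PAC learning.} From \citet{amin} we take the idea of freezing a classifier for an epoch and learning its errors from positive and unlabeled (PU) examples. \citet{nowicki} obtained the realizable minimax rate $\Theta(\min\{1,d/M_t\})$ for unknown fixed $\alpha$. Their algorithm begins by waiting for disagreements, as ours does; we rely on the account of it given by \citet{wang}. The latter authors allow unknown varying rates, bound the worst error over all later rounds, and study noisy synthetic labels, which we do not. They point out that noise in the natural labels would invalidate the certificate on which their exact-copy analysis rests.

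\paragraph{Agnostic and PU learning.} For clean data, the lower bound depending on $L^*$ goes back to \citet{devroye}. It was recently attained without logarithmic factors by \citet{mqz}, whose learner is our subroutine. With a known class prior, PU learning reduces to weighted classification \citep{elkan,duplessis}. Lemma~\ref{lem:update} is a sampling version of this reduction, and \citet{wang} use a related subsampling step. Without the prior, agnostic PU learning is impossible in general \citep{mansouri}. We get around this by deploying other classifiers, guided by the familiar bandit principles of optimism and successive refinement. The main work is to make this exploration cheap enough to preserve the exact rate.

\section{Agnostic PAC Learning}

\subsection{Setup}

Let $F\subseteq\{0,1\}^{\CX}$ have VC dimension $1\le d<\infty$, and let $P$ be any distribution on $\CX\times\{0,1\}$. Write $L(f)=P(f(x)\ne y)$ and $L^*=\min_{f\in F}L(f)$. Following \citet{mqz}, we assume measurability and that minima over $F$ are attained.

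In round $0$ the learner receives a \emph{seed} of $n$ independent draws from $P$ and outputs $f_0$. In round $t\ge1$ we say that $f_{t-1}$ is \emph{deployed}. Nature makes $n$ fresh draws $(x,y)$ from $P$ and independently replaces each label by $f_{t-1}(x)$ with probability $\alpha$. The learner sees only the resulting pairs, and outputs $f_t$. Each $f_t$ is a function $\CX\to\{0,1\}$, possibly outside $F$, and may depend on the whole history and on the learner's coins. A \emph{disagreement} is an example whose observed label differs from the deployed classifier's prediction.

\paragraph{Problem Statement.} Our goal is to minimize the excess error $\E[L(f_t)]-L^*$ for every $t$ with a single algorithm.

\paragraph{Remark on notation.} We write $\rho=1-\alpha$, $M_t=n(1+\rho t)$ and
\[
\psi(\tau,v)=\sqrt{\tau v}+v.
\]
The letters $C,C',c$ denote positive universal constants that may change between occurrences. The function $\psi$ is concave in $\tau$, and $\psi(\tau,\kappa v)\le\kappa\psi(\tau,v)$ for $\kappa\ge1$. By the AM--GM inequality, for each $C$ there is a $C'$ with
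\begin{equation}\label{eq:absorb}
C\psi(L^*+\Delta,v)\le\Delta/8+C'\psi(L^*,v)\qquad(\Delta,v\ge0).
\end{equation}

\subsection{Lower Bounds}

The benchmark is the clean minimax rate for $M_t$ examples. The first theorem transfers the classical lower bound to our setting.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $L_0\in[0,1]$. For all $n,t,\alpha$ and every learner, even one told $\alpha$ and the origin of each label, there is a $P$ with $L^*\le L_0$ and
$\E[L(f_t)]-L^*\ge c\min\{1,\psi(L_0,d/M_t)\}$.
\end{theorem}

The second theorem shows what is lost by hiding $\alpha$. It explains why our main result is stated for a fixed $\alpha$ and for each round separately.

\begin{theorem}\label{thm:hidden}
Let $\CX$ be a single point, let $F$ contain both classifiers, and consider any learner that is not told the contamination rates.
\begin{enumerate}\itemsep=0in
\item[(a)] Suppose $\E[L(f_t)]\to L^*$ when $\alpha=3/4$ and $P(y=1)=2/3$. Then, when $\alpha=1/2$ and $P(y=1)=1/3$, almost surely $L(f_t)=L^*+1/3$ for infinitely many $t$.
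\item[(b)] If round $s$ may have its own rate $\alpha_s$, then for every $n$ and $t$ there are $\alpha_1,\dots,\alpha_t\in[0,1/2]$ and a $P$ with $\E[L(f_t)]-L^*\ge c/\sqrt{n+t}$.
\end{enumerate}
\end{theorem}

In (b) the clean rate would be $1/\sqrt{n(t+1)}$. Both theorems are proved in Appendix~\ref{app:hard}.

\subsection{A Simple Algorithm for Known Contamination}

We first assume that the rates are disclosed. The update rule developed here is also the basic step of the main algorithm.

\begin{theorem}\label{thm:known}
Let round $s$ have a known deterministic rate $\alpha_s$, and put $M_t=n+n\sum_{s=1}^t(1-\alpha_s)$. There is an algorithm such that for every $P$, $t\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{s\ge t}L(f_s)\le L^*+C\psi\left(L^*,\frac{d+\log(1/\delta)}{M_t}\right).
\]
\end{theorem}

We reduce to learning from clean data, for which we use the following result.

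\begin{lemma}[Theorem 1 of \citealp{mqz}]\label{lem:clean}
For every class $G$ of VC dimension $1\le d'<\infty$ there is a deterministic learner with the following property. For every distribution, $s\ge1$ and $z\ge1$, given $s$ independent examples and no other input, it outputs a binary classifier whose error, with probability at least $1-e^{-z}$, is at most $L_G+C\psi(L_G,(d'+z)/s)$. Here $L_G$ is the least error in $G$.
\end{lemma}

\paragraph{Update rule.} Suppose $N$ examples were collected with $g$ deployed, and let $\lambda\in(0,2]$ be a guess for $\rho$. The rule $U_\lambda$ independently takes one of three actions on each example:
\begin{itemize}\itemsep=0in
\item with probability $1/2$, it keeps the example if it is a disagreement and drops it if not;
\item with probability $\lambda/4$, it keeps the input $x$ and gives it the label $g(x)$;
\item otherwise, it drops the example.
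\end{itemize}
It then runs Lemma~\ref{lem:clean} on the kept examples with the class $F\cup\{g\}$, whose VC dimension is at most $d+1$. If nothing is kept it returns $g$. Define
\[
a(f)=P(f(x)\ne g(x)),\qquad \mu(f)=P(f(x)\ne g(x),\,y\ne g(x)),\qquad \tau=L(g),
\]
so that $L(f)=\tau+a(f)-2\mu(f)$. A wrong guess acts as a penalty or a bonus for departing from $g$.

\begin{lemma}\label{lem:update}
Let $\rho>0$, $M=\rho N$ and $L_\lambda(f)=L(f)+(\lambda/\rho-1)a(f)$. For $z\ge1$, with probability at least $1-2e^{-z}$, the output $h$ of $U_\lambda$ satisfies
\begin{equation}\label{eq:update}
L_\lambda(h)\le\min_{f\in F\cup\{g\}}L_\lambda(f)+\eta,\qquad\text{where }\eta=C\psi\bigl(\tau,(d+z)/M\bigr).
\end{equation}
If example $i$ has its own natural rate $\rho_i$ and is processed with $\lambda=\rho_i$, the same holds with $L$ in place of $L_\lambda$ and $M=\sum_i\rho_i$.
\end{lemma}

\begin{proof}
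Let $\nu$ be the sub-probability law of the pair kept from one example, and let $p$ be its total mass. For every classifier $f$,
\[
\nu(f\text{ errs})=\frac\rho2\bigl(\tau-\mu(f)\bigr)+\frac\lambda4a(f)=\frac\rho4\bigl(\tau+L_\lambda(f)\bigr).
\]
If $Np<8z$, any two values of $L_\lambda$ differ by at most $4p/\rho\le32z/M$, and we are done. Otherwise a Chernoff bound shows that at least $Np/2$ pairs are kept, except with probability $e^{-z}$. Given their number, they are independent with law $\nu/p$, under which $g$ has error $\rho\tau/(2p)$. By Lemma~\ref{lem:clean}, except with probability $e^{-z}$, the excess error of $h$ under $\nu/p$ is at most
\[
C\psi\left(\frac{\rho\tau}{2p},\frac{2(d+1+z)}{Np}\right)\le\frac{C'\rho}{p}\,\psi\left(\tau,\frac{d+z}{M}\right).
\]
Multiplying by $4p/\rho$ gives \eqref{eq:update}. In the last case of the lemma, the law for example $i$ is $\rho_i$ times a fixed measure. The kept pairs therefore still have a common law, and the proof is unchanged.
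\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Train $g_0$ on the seed using Lemma~\ref{lem:clean}. Epoch $k=0,1,\dots$ deploys $g_k$ until the sum of $1-\alpha_s$ over its rounds reaches $2^k$. It then computes $g_{k+1}$ by the update rule with the true rates. If $f_t=g_K$, then $K$ is deterministic and $M_t\le2^{K+2}n$.

Let $z=\log(5/\delta)$ and $\Delta_k=(L(g_k)-L^*)_+$, with $\Delta_{-1}=0$. Apply Lemma~\ref{lem:clean} or~\ref{lem:update} to each $g_k$ with confidence parameter $z+|K-k|$. A union bound and \eqref{eq:absorb} give, with probability at least $1-\delta$,
\[
\Delta_k\le\Delta_{k-1}/8+C\psi\left(L^*,\frac{d+z+|K-k|}{2^kn}\right)\qquad\text{for all }k.
\]
Relative to its value at $k=K$, the last term is at most $4^{K-k}$ times as large for $k<K$, and at most twice as large for $k>K$. Unrolling the recursion gives $\Delta_k\le C\psi(L^*,(d+z)/(2^Kn))$ for all $k\ge K$.
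\end{proof}

\subsection{Learning the Contamination Rate from Probes}

We now state the main result.

\begin{theorem}\label{thm:main}
For every class $F$ of VC dimension $d$ and every $n\ge1$, there is a learning algorithm such that for all $P$, all $\alpha\in[0,1]$ and all $t\ge0$,
\[
\E[L(f_t)]\le L^*+C\left(\sqrt{\frac{L^*d}{n(1+(1-\alpha)t)}}+\frac{d}{n(1+(1-\alpha)t)}\right).
\]
\end{theorem}

Where two classifiers $g$ and $h$ differ, a natural label contradicts exactly one of them. Deploying both therefore measures $\rho$, whatever the label noise. A \emph{probe of $h$ of length $R$} deploys $h$ for $R$ rounds and $g$ for $R$ rounds. It counts the number $K$ of inputs in $\{h\ne g\}$ and the number $V$ of disagreements among them. Then
\[
\E V=\rho\,a(h)\,nR,\qquad \E K=2a(h)\,nR,
\]
and the probe's estimate of $\rho$ is $2V/K$ (zero if $K=0$).

The algorithm trains one candidate for each guess on a grid and repeatedly halves a window of plausible guesses. If all candidates in the window are close to $g$, the remaining uncertainty about $\rho$ hardly affects their ranking, and it can stop. If one is far from $g$, a short probe of it halves the window. Such a candidate loses little per changed prediction, because its guess is nearly right, and the costs of these probes form a convergent series. A random starting time spreads their total cost over the epoch. Finally, when $n$ is large even one bad round is too expensive, so we use the seed to limit the initial guess.

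\paragraph{Algorithm.} Split the seed into disjoint parts. Train $g_0$ on $\lceil n/2\rceil$ examples using Lemma~\ref{lem:clean}, and let $B_0$ count its errors on another $\lfloor n/4\rfloor$. From the rest, reserve pieces of sizes $n_j=\lfloor n/(8j^2)\rfloor$ for $j\ge1$. These fit because $\sum_jn_j\le\lfloor n/4\rfloor$. A piece may be empty.

\emph{Schedule:} Epoch $k=0,1,\dots$ lasts $16\cdot2^k$ rounds. Initially we deploy only $g_0$, and let $m_k$ count the disagreements in the first $2^k$ rounds of epoch $k$. Let $k_0$ be the first $k$ with $m_k\ge B_0+7$, and set $g_{k_0+1}=g_0$. Each epoch $k>k_0$ runs Algorithm~\ref{alg:epoch} with $g=g_k$, $T=2^k$ and $j=k-k_0$ to obtain $g_{k+1}$. After that algorithm returns, $g_k$ is deployed for the rest of the epoch.

\begin{algorithm2e}[!t]
\caption{One epoch with unknown contamination}\label{alg:epoch}
\DontPrintSemicolon
\KwIn{Classifier $g$, power of two $T$, index $1\le j\le\log_2T$. A \emph{block} is a fresh set of $N=nT$ examples collected with $g$ deployed.}
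Deploy $g$ for a uniformly random number of rounds in $\{0,\dots,T-1\}$ and ignore the data\;
\textbf{Step 1 (scale).} $m\gets$ number of disagreements in a block\;
\lIf{$m<4d$}{\Return $g$}
$\gamma\gets\sqrt{d/m}$, \ $H\gets\min\{1/\gamma,T\}$, \ $b\gets\gamma^{-1/2}$\;
\textbf{Step 2 (first guess).} $B\gets$ number of errors of $g$ on seed piece $j$, \ $s\gets n_j+1$\;
\eIf{$1/\gamma\ge T$}{
$\lambda_0\gets\min\bigl\{1,\frac{ms}{N(B+1)}\bigr\}$\;
}{
$\lambda_-\gets\min\bigl\{1,\max\bigl\{\frac{ms}{8N(B+b)},\frac{2^{j/2}}{T}\bigr\}\bigr\}$, \ $h\gets U_{\lambda_-}$ applied to a block\;
Probe $h$ with lengths $R=1,2,4,\dots,T$, stopping at the first probe with $V\ge b$\;
\lIf{no probe has $V\ge b$}{\Return $g$}
$\lambda_0\gets\min\{1,2V/K\}$, using the last probe\;
}
\textbf{Step 3 (candidates).} $J\gets\lfloor\log_2H\rfloor-1$, \ $\lambda_i\gets\lambda_0(1+i\gamma)$ for integers $|i|\le2^J$\;
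On one block, compute $h_i\gets U_{\lambda_i}$ for all $i$\;
On another block, count the inputs $K_i$ and the disagreements $V_i$ in each set $\{h_i\ne g\}$\;
\textbf{Step 4 (refinement).} $q\gets0$\;
\For{$\ell=J,J-1,\dots,1$}{
$W\gets\{i:|i|\le2^J,\ |i-q|\le2^\ell\}$; call $i\in W$ \emph{wide} if $\lambda_0K_i\ge2^{-\ell}m$\;
\lIf{no $i\in W$ is wide}{\Return $h_i$ for the $i\in W$ maximizing $2V_i-\lambda_qK_i$}
Choose a wide $i$ and probe $h_i$ with length $\lceil2^{-3\ell/2}Tm/(\lambda_0K_i)\rceil$\;
$q\gets$ the index in $W$ whose guess is nearest to the probe's estimate\;
}
\Return $h_q$\;
\end{algorithm2e}

The algorithm fits in its epoch. The delay and the blocks take at most $5T$ rounds, the probes of Step 2 at most $4T$, and those of Step 4 at most $2\sum_{\ell=1}^J(2^{-\ell/2}T+1)\le7T$. All updates are well defined, since $\lambda_i\in[\lambda_0/2,3\lambda_0/2]$.

\begin{lemma}\label{lem:epoch}
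Let $\rho>0$, let $g$ be fixed independently of seed piece $j$, and put $\tau=L(g)$ and $\varepsilon=\psi(\tau,d/(\rho nT))$. Let $g'$ be the output of Algorithm~\ref{alg:epoch}. Then:
\begin{enumerate}\itemsep=0in
\item[(a)] $\E[L(g')]\le\tau+C\varepsilon$;
\item[(b)] $\E[L(g')]\le L^*+C\varepsilon$, provided that $\rho T\ge2^{j/2}$;
\item[(c)] the classifier $f$ deployed in any fixed round of the epoch has $\E[L(f)]\le\tau+C\varepsilon$.
\end{enumerate}
\end{lemma}

We also need the initial wait to be neither too short nor too long. For $\rho>0$, define $Q_k=\rho n2^k$, $\varphi_k=\psi(L^*,d/(n+Q_k))$, $\tau_0=L(g_0)$, and
\[
\kappa=\max\{1,n/Q_{k_0}\},\qquad Y=(\tau_0-L^*)_+/\varphi_{k_0}.
\]
The wait ends almost surely unless $\tau_0=0$, in which case we set $\kappa=1$ and $Y=0$. The following calculation is in Appendix~\ref{app:calc}.

\begin{lemma}\label{lem:wait}
$\E[\kappa^6]\le C$ and $\E[Y^2]\le C$.
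\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rho=0$ there are no disagreements, so $f_t=g_0$ and Lemma~\ref{lem:clean} suffices. Let $\rho>0$. Condition on $g_0$, $B_0$ and $k_0$, which leaves the reserved seed pieces and later draws fresh. We show that in every round of every epoch $k$, the conditional expected excess error is at most
\begin{equation}\label{eq:goal}
C\kappa^3(1+Y)\varphi_k.
\end{equation}
For $k\le k_0$ this follows from the definition of $Y$, since $\varphi_k$ is decreasing. For $k>k_0$, let $\tau_k$ be the conditional expectation of $L(g_k)$ and let $\Delta_k=(\tau_k-L^*)_+$. We will use $\varphi_k\le2\varphi_{k+1}$, and also $\psi(L^*,d/Q_k)\le2\kappa\varphi_k$ for $k\ge k_0$.

Lemma~\ref{lem:epoch}(a) and Jensen's inequality give $\sqrt{\tau_{k+1}}\le\sqrt{\tau_k}+C\sqrt{d/Q_k}$. Summing yields $\sqrt{\tau_k}\le\sqrt{\tau_0}+C\sqrt{d/Q_{k_0}}$. Squaring and applying \eqref{eq:absorb}, we get
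\[
\Delta_k\le2(\tau_0-L^*)_++C\psi(L^*,d/Q_{k_0})\le C\kappa(1+Y)\varphi_{k_0}.
\]
Let $k_1=k_0+1+\lfloor2\log_2\kappa\rfloor$. For $k\le k_1$ we have $\varphi_{k_0}\le2\kappa^2\varphi_k$, so $\Delta_k$ is bounded by \eqref{eq:goal}. For $k\ge k_1$ we have $\rho2^k\ge2^j/\kappa\ge2^{j/2}$. Lemma~\ref{lem:epoch}(b), Jensen's inequality and \eqref{eq:absorb} then give
\[
\Delta_{k+1}\le\Delta_k/8+C\kappa\varphi_k.
\]
By induction, $\Delta_k$ is bounded by \eqref{eq:goal} for every $k>k_0$. By Lemma~\ref{lem:epoch}(c), each round of epoch $k$ has conditional expected excess error at most $2\Delta_k+C\kappa\varphi_k$. This proves \eqref{eq:goal}.

Lemma~\ref{lem:wait} and Cauchy--Schwarz give $\E[\kappa^3(1+Y)]\le C$. Finally, if $f_t$ is deployed in epoch $k$, then $t<32\cdot2^k$, so $\varphi_k\le32\psi(L^*,d/M_t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Put $M=\rho N$ and $L^\circ=\min\{L^*,\tau\}$. Let $\Reg$ be the sum of $(L(f)-\tau)_+$ over the rounds of the epoch, where $f$ is the classifier deployed in the round. The sequence deployed after the delay has a law that does not depend on the delay. Averaging over the $T$ possible delays shows that any fixed round has $\E[L(f)]\le\tau+\E[\Reg]/T$. For (c) it therefore suffices to show $\E[\Reg]\le CT\varepsilon$.

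\emph{Consequences of the update bound.} Whenever \eqref{eq:update} holds,
\begin{align}
L(h)-\tau&\le|\lambda/\rho-1|\,a(h)+\eta,\label{eq:u1}\\
(\lambda/\rho)\,a(h)&\le2\tau+\eta,\label{eq:u2}\\
L(h)-L^\circ&\le|\lambda/\rho-1|\,(a(h)+2\tau)+\eta,\label{eq:u3}\\
\tau-L^*&\le2a(h)+\eta\qquad\text{if }\lambda\le\rho.\label{eq:u4}
\end{align}
The first two follow by comparing with $g$, using $L(h)\ge a(h)-\tau$ for \eqref{eq:u2}. For \eqref{eq:u3}, compare with a classifier $f$ attaining $L^\circ$, which has $a(f)\le2\tau$. For \eqref{eq:u4}, use $L_\lambda\le L$ and $L_\lambda(h)\ge\tau-2a(h)$.

\emph{One variable controls all deviations.} Once $\lambda_0$ is defined, let $\io$ be the real number with $\rho=\lambda_0(1+\io\gamma)$. Give each count and each update in the run a weight $w$:
\begin{itemize}\itemsep=0in
\item $m$, $B$ and the update in Step 2 have weight $0$;
\item a probe count in Step 2 with conditional mean $v$ has weight $\log^+v=\max\{0,\log v\}$;
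\item $K_i$, $V_i$ and the update producing $h_i$ have weight $w_i=2\log(2+|i-\io|)$;
\item the probe counts at level $\ell$ of Step 4 have weight $\ell$.
\end{itemize}
Let $Z\ge1$ be the least number such that every update satisfies \eqref{eq:update} with $z=Z+w$, and every count $S$, with conditional mean $v$, satisfies
\begin{equation}\label{eq:count}
|\sqrt S-\sqrt v|\le\sqrt{Z+w},\qquad\text{and hence}\qquad|S-v|\le2\sqrt{v(Z+w)}+Z+w.
\end{equation}
Appendix~\ref{app:calc} shows that $\Pr[Z>z]\le Ce^{-z}$.

Write $x\lesssim y$ for $x\le CZ^Cy$, and $x\asymp y$ if both $x\lesssim y$ and $y\lesssim x$. An update of weight $w$ has $\eta\lesssim(1+w)\varepsilon$. Counts in Steps 1 and 2 satisfy $S+1\asymp v+1$ and $|S-v|\lesssim(v+1)^{2/3}$. Since every moment of $Z$ is bounded, it is enough to prove that on every run
\begin{equation}\label{eq:pathwise}
L(g')-\tau\lesssim\varepsilon,\qquad L(g')-L^*\lesssim\varepsilon\ \text{ if }\rho T\ge2^{j/2},\qquad\Reg\lesssim T\varepsilon.
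\end{equation}
The rest of the proof is deterministic.

\emph{Step 1.} The count $m$ has mean $\tau M$. If $m<4d$, then $\tau\lesssim d/M\le\varepsilon$ and \eqref{eq:pathwise} holds. Otherwise $m\asymp\tau M+d$. Since $\gamma m=\sqrt{dm}$, this gives
\begin{equation}\label{eq:scale}
\varepsilon\asymp\gamma m/M,\qquad\tau+\varepsilon\lesssim m/M\asymp\varepsilon/\gamma,\qquad1/\gamma\le\sqrt m\le\gamma m.
\end{equation}

\emph{Step 2.} We show that this step contributes $\lesssim T\varepsilon$ to $\Reg$, that \eqref{eq:pathwise} holds if it returns $g$, and that otherwise
\begin{equation}\label{eq:center}
|\io|\lesssim H^{5/6}.
\end{equation}
Clipping $\lambda_0$ at $1$ can only decrease $|\rho/\lambda_0-1|$, so we ignore the clipping when proving \eqref{eq:center}. Note that $s\ge n/(8j^2)$.

\emph{Case 1: $1/\gamma\ge T$.} There are no probes in this step. The estimate $\hat\tau=(B+1)/s$ satisfies $|\hat\tau-\tau|\lesssim\sqrt{\tau/s}+1/s$. Using $M/s\le8j^2T$, $\gamma m\ge\sqrt m\ge T$ and $j\le\log_2T$,
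\[
|\io|=\frac{|M\hat\tau-m|}{\gamma m}\lesssim\frac{\sqrt{mj^2T}+j^2T+\sqrt m}{\sqrt m}\lesssim j\sqrt T+j^2\lesssim T^{5/6}=H^{5/6}.
\]

\emph{Case 2: $1/\gamma<T$.} Let $a=a(h)$ and let $R$ be the length of the last probe. The contribution to $\Reg$ is at most $2Ra$. If $R>1$, the preceding probe had $V<b$, so $\rho anR\lesssim b$. By \eqref{eq:scale}, $Ra\lesssim Tb/M\lesssim T\varepsilon$.

If $R=1$, we use \eqref{eq:u2}, which gives $a\lesssim m/(N\lambda_-)$. When $\lambda_-=1$, this is at most $m/M\lesssim\varepsilon/\gamma\le T\varepsilon$. When $\lambda_-<1$, the bounds $B\lesssim\tau s+1$ and $b\le m^{1/4}$ give
\[
a\lesssim\min\left\{\frac{B+b}{s},\frac{m2^{-j/2}}{n}\right\}
\lesssim\tau+\frac{\min\{m^{1/4}j^2,\,m2^{-j/2}\}}{n}
\lesssim\tau+\frac{\sqrt m}{n}\lesssim T\varepsilon.
\]
The third inequality uses $\min\{x,y\}\le x^{2/3}y^{1/3}$, and the fourth uses \eqref{eq:scale} and $1/n\le T/M$.

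Suppose some probe has $V\ge b$, and let $v$ be the mean of that count. Both $|V-v|$ and $|\rho K/2-v|$ are $\lesssim(v+1)^{2/3}\lesssim V^{2/3}$. Therefore
\[
\gamma|\io|=\frac{|\rho K/2-V|}{V}\lesssim b^{-1/3}=\gamma^{1/6},
\]
which is \eqref{eq:center} because $H=1/\gamma$.

Suppose instead that no probe has $V\ge b$, so $g'=g$. Only the middle claim of \eqref{eq:pathwise} remains, so assume $\rho T\ge2^{j/2}$. The probe of length $T$ shows that $a\lesssim b/M\lesssim\varepsilon$. If $b<2Z$, then $1/\gamma\lesssim1$ and $\tau\lesssim\varepsilon$ by \eqref{eq:scale}. If $b\ge2Z$, then $m\ge b^4\ge16Z$, and \eqref{eq:count} gives $m\le2\tau M$ and $\tau s\le2B+3Z$. Thus $ms/M\le8(B+b)$. It follows that $\lambda_-\le\rho$, and \eqref{eq:u4} gives $\tau-L^*\lesssim\varepsilon$.

\emph{Step 3.} Write $a_i=a(h_i)$. If $\gamma|\io|>1/2$, then \eqref{eq:center} forces $1/\gamma\lesssim1$. In that case $w_i\lesssim1$ and $\rho/\lambda_i\lesssim1$ for all $i$. By \eqref{eq:u2} and \eqref{eq:scale}, every candidate has $L(h_i)\le\tau+a_i\lesssim\varepsilon$, and \eqref{eq:pathwise} holds whatever Step 4 does.

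We may therefore assume $\gamma|\io|\le1/2$. Then $\rho/\lambda_0\in[1/2,3/2]$, $\lambda_i/\rho\in[1/3,3]$ and $|\lambda_i/\rho-1|\le2\gamma|i-\io|$. Also $w_i\le C/\gamma$, so \eqref{eq:u2} gives $a_i\lesssim\varepsilon/\gamma$. From \eqref{eq:u1} and \eqref{eq:u3},
\begin{align}
L(h_i)-\tau&\lesssim\gamma|i-\io|a_i+w_i\varepsilon,\label{eq:cost}\\
L(h_i)-L^\circ&\lesssim(1+|i-\io|)\,\varepsilon.\label{eq:near}
\end{align}

\emph{Step 4, high levels.} Call $\ell$ \emph{high} if $2^\ell\ge C_1Z^{C_1}$. We choose the universal constant $C_1\ge2$ large enough for the comparisons in this part of the proof, whose implied constants do not depend on it. We claim that on entering any high level,
\begin{equation}\label{eq:inv}
|\io|\le2^J\qquad\text{and}\qquad|q-\io|\le2^\ell.
\end{equation}
If $J$ is high, this holds at $\ell=J$ by \eqref{eq:center}, since $H<2^{J+2}$.

Assume \eqref{eq:inv} at a high level $\ell$. Then $\io$ lies between the endpoints of $W$. Every $i\in W$ has $|i-\io|\le2^{\ell+1}$ and $w_i\le C\ell$. Since $m\ge\gamma^{-2}\ge4^\ell$, the threshold $2^{-\ell}m/\lambda_0$ for $K_i$ is at least $2^\ell\ge4(Z+w_i)$. Hence \eqref{eq:count} gives
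\begin{equation}\label{eq:wide}
K_i/4\le Na_i\le9K_i/4\ \text{ if $i$ is wide},\qquad Ma_i\le4\cdot2^{-\ell}m\ \text{ if not}.
\end{equation}

Suppose a wide candidate $h_i$ is probed. By \eqref{eq:wide}, the mean $v$ of the probe's count $V$ satisfies
\[
v\ge2^{-3\ell/2}m/8\ge2^{\ell/2}/8\ge100(Z+\ell).
\]
The mean of $K$ is larger still. Applying \eqref{eq:count} to both counts, the error of the estimate, measured in grid steps, is
\[
\frac{|2V/K-\rho|}{\lambda_0\gamma}\le\frac C\gamma\sqrt{\frac{Z+\ell}{v}}\le C2^{3\ell/4}\sqrt{Z+\ell}\le2^{\ell-2}.
\]
The new $q$ is thus within $2^{\ell-2}+1/2\le2^{\ell-1}$ of $\io$. This establishes \eqref{eq:inv} for level $\ell-1$.

To bound the cost of the probe, let $R'$ be its length before rounding up. Wideness gives $R'\le2^{-\ell/2}T$, and \eqref{eq:wide} gives $R'a_i\le C2^{-3\ell/2}Tm/M$. Use \eqref{eq:cost} for $R'$ rounds and \eqref{eq:near} for the rounding. The contribution to $\Reg$ is
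\[
\lesssim\gamma2^\ell R'a_i+\ell R'\varepsilon+2^\ell\varepsilon\lesssim\bigl(\ell2^{-\ell/2}T+2^\ell\bigr)\varepsilon.
\]
Since $2^J\le T$, the sum over all high levels is $\lesssim T\varepsilon$.

Suppose instead that no candidate is wide. We have $M(\tau-L(h_i))=2M\mu(h_i)-\rho Na_i$, where $M\mu(h_i)\le Ma_i$ is the mean of $V_i$ and $Na_i$ is the mean of $K_i$. By \eqref{eq:count}, \eqref{eq:wide} and \eqref{eq:scale}, every $i\in W$ satisfies
\[
\bigl|2V_i-\lambda_qK_i-M(\tau-L(h_i))\bigr|
\lesssim\sqrt{\ell Ma_i}+\ell+\gamma2^\ell Ma_i
\lesssim\sqrt m+1/\gamma+\gamma m\lesssim M\varepsilon.
\]
Thus $L(g')-\min_{i\in W}L(h_i)\lesssim\varepsilon$. The set $W$ contains an integer within $1/2$ of $\io$, so \eqref{eq:near} gives $L(g')-L^\circ\lesssim\varepsilon$.

\emph{Step 4, remaining levels.} Finally, suppose the algorithm does not return at a high level. When the high levels are over, $|q-\io|\lesssim1$. This follows from \eqref{eq:inv} if $J$ is high, and from \eqref{eq:center} and $H\lesssim1$ if it is not. The remaining window radii sum to $\lesssim1$. So every index $i$ probed or returned from then on has $|i-\io|\lesssim1$, and $L(h_i)-L^\circ\lesssim\varepsilon$ by \eqref{eq:near}. These probes occupy at most $7T$ rounds. This completes the proof of \eqref{eq:pathwise}.
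\end{proof}

\paragraph{Discussion.} The algorithm occasionally deploys a poor classifier, and Theorem~\ref{thm:hidden}(a) shows that every consistent learner ignorant of $\alpha$ must do so. The bound in Theorem~\ref{thm:main} includes these rounds. Like its clean subroutine, the algorithm is improper, and we make no claim about its running time.

\section{Conclusion}

For a fixed contamination rate, hiding both the rate and the origin of each label changes the minimax expected excess error by at most a universal constant. This holds in every round and at every noise level, from the realizable case to the fully agnostic one. Knowing the rate still has value: it lets the learner protect all later rounds at once and follow changing contamination.

It remains open whether a learner given $\delta$ but not $\alpha$ can match the clean high-probability bound in each individual round. Other natural questions concern multiclass labels, and noise in the natural and synthetic labels together.

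\appendix
\section{PAC Learning Proofs}

\subsection{Hardness Results}\label{app:hard}

We use Le Cam's inequality: if two laws have Hellinger affinity $\int\sqrt{pp'}\ge1/2$, then every test between them has average error at least $1/16$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
This is the standard hypercube construction. Let $F$ shatter $x_0,\dots,x_{d-1}$. Put $u=\min\{1,(d-1)/(2M_t)\}$, $w=\max\{u,L_0\}$ and $\beta=\sqrt{u/w}$. Give $x_0$ mass $1-w$ and label $0$. For $\sigma\in\{0,1\}^{d-1}$, give each other $x_i$ mass $w/(d-1)$, with label $\sigma_i$ with probability $(1+\beta)/2$. Then $L^*=w(1-\beta)/2\le L_0$.

Reveal all inputs, all origins and the labels of natural origin. From these the learner can simulate the whole process. If two vectors $\sigma$ differ in one coordinate, the affinity of the revealed data is at least
\[
\Bigl(1-\frac{w\beta^2}{d-1}\Bigr)^n\Bigl(1-\frac{\rho w\beta^2}{d-1}\Bigr)^{nt}\ge1-\frac{M_tu}{d-1}\ge\frac12.
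\]
For uniform $\sigma$, it follows that $f_t(x_i)\ne\sigma_i$ with probability at least $1/16$ for each $i\ge1$. The average excess error is therefore at least $w\beta/16\ge\psi(L_0,u)/32$, which gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
(a) We use a change of measure, as in \citet{lai}. Let $\Pr$ refer to the instance with $\alpha=1/2$ and $\Pr'$ to the one with $\alpha=3/4$. Their optimal classifiers are $0$ and $1$ respectively, and the wrong classifier has excess error $1/3$. In both, deploying $0$ produces the label $1$ with probability $1/6$.

Let $E_s$ be the event that $f_t=0$ for all $t\ge s$. Under $\Pr'$ each label has conditional probability at least $1/12$. On $E_s$, rounds after $s$ have the same likelihood in the two instances. Hence, for all $t\ge s$,
\[
\Pr{}'[f_t=0]\ge12^{-n(s+1)}\Pr[E_s].
\]
The left side tends to zero by assumption, so $\Pr[E_s]=0$ for every $s$.

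(b) Let $P(y=1)=1/2\pm\beta$ with $\beta\le1/4$. Draw the numbers $\log(1-\alpha_s)$ independently from a fixed density $p$, supported on $[-\log2,0]$, such that $\sqrt p$ is Lipschitz on $\mathbb R$. In round $s$, reveal $\log((1-\alpha_s)L(f_{s-1}))$, from which the learner can simulate that round's data.

Given any history, the two laws of this number are translates of $p$ at distance at most $8\beta$. Their affinity is thus at least $1-C\beta^2$, and the same bound holds for each seed example. Integrating one observation at a time, the whole history has affinity at least $1-C(n+t)\beta^2$. This is at least $1/2$ for $\beta=c/\sqrt{n+t}$. The average excess error is then at least $\beta/8$, and some fixed sign and sequence of rates attain this average.
\end{proof}

\subsection{Omitted Calculations}\label{app:calc}

\paragraph{The tail of $Z$.} Let $S$ be a sum of independent Bernoulli variables with mean $v$, and let $z\ge1$. The Chernoff exponent for a deviation to $y$ is $y\log(y/v)-y+v\ge(\sqrt y-\sqrt v)^2$. Hence
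\[
\Pr\bigl[|\sqrt S-\sqrt v|>\sqrt{z+w}\bigr]\le2e^{-z-w}.
\]
If $v<1$, this event requires $S\ge r$ for $r=\lfloor z\rfloor+1$, so its probability is also at most $v^r/r!\le Cve^{-z}$.

Conditionally on what precedes its block, seed piece or probe, each count in Algorithm~\ref{alg:epoch} is such a sum and has a fixed weight. A probe count in Step 2 violates its bound with conditional probability at most $C\min\{v,1/v\}e^{-z}$. The means double from one probe to the next, so these probabilities sum to at most $Ce^{-z}$. Every other count, and every update by Lemma~\ref{lem:update}, violates its bound with conditional probability at most $2e^{-z-w}$. Their weights satisfy $\sum e^{-w}\le C$ on every run. A union bound gives $\Pr[Z>z]\le Ce^{-z}$.

\begin{proof}[Proof of Lemma~\ref{lem:wait}]
Define $m_k$ for all $k$ as if the wait never ended, and put $y_k=\rho2^k$. Given $g_0$, the counts $B_0$ and $m_k$ are independent binomials with means $\lfloor n/4\rfloor\tau_0$ and $v_k=n\tau_0y_k$.

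If $y_k\le1/32$, take $u=1/(16y_k)\ge2$. Markov's inequality applied to $u^{m_k-B_0}$ gives
\[
\Pr[k_0=k\mid g_0]\le u^{-7}\exp\bigl(n\tau_0/16-\lfloor n/4\rfloor\tau_0/2\bigr)\le2(16y_k)^7.
\]
Thus $\Pr[k_0=k]\le Cy_k^7$ for all $k$, and $\E[\kappa^6]\le1+C\sum_{k:\,y_k<1}y_k\le C$.

On the event $y_{k_0}\le8$ we have $Y\le9(\tau_0-L^*)_+/\psi(L^*,d/n)$, which has bounded second moment by Lemma~\ref{lem:clean}. If $k_0=k$ with $y_k>8$, then $Y\le\tau_0(n+Q_k)\le2v_k$, and also $m_{k-1}<B_0+7$. Here $m_{k-1}$ has mean $v_k/2$ and $B_0$ has mean at most $v_k/32$. Markov's inequality applied to $2^{B_0-m_{k-1}}$ gives
\[
\Pr[k_0=k\mid g_0]\le2^7\exp(v_k/32-v_k/4)\le2^7e^{-v_k/5}.
\]
Since $v_k$ doubles with $k$, we have $\sum_kv_k^2e^{-v_k/5}\le C$. Therefore $\E[Y^2]\le C$.
\end{proof}

\end{document}
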